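# A short proof of the large deviations of the kernel density estimator in $L^1(\mathbb R^d)$ for uniformly ergodic Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n^*$ be the kernel estimator of the invariant density $f$ of a Markov chain in $\mathbb R^d$ that satisfies the uniform ergodicity condition of Deuschel and Stroock. For bandwidths with $h_n\to0$ and $nh_n^d\to\infty$, Lei and Wu (2005) obtained the weak\* large deviation principle for $f_n^*$ in the norm of $L^1$, large deviation bounds for $\|f_n^*-f\|_1$, and the Bahadur efficiency of $f_n^*$. We give a short self-contained proof under the same assumptions. The lower bound comes from maximizing a smooth function over a finite-dimensional cube and applying Jensen's inequality to independent blocks. We use no spectral theory, no Bishop–Phelps theorem, and no earlier large deviation or consistency theorem.

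*Keywords:* Large deviations; Kernel density estimator; Donsker–Varadhan entropy; Uniformly ergodic Markov process; Bahadur efficiency

## 1. Introduction

Let $(X_n)_{n\ge0}$ be a Markov chain on a Borel set $E\subset\mathbb R^d$, with transition kernel $P$ and invariant probability measure $\mu(dx)=f(x)\,dx$. Fix a measurable function $K$ with
$$K\ge0,\qquad \int_{\mathbb R^d}K(x)\,dx=1,\tag{1.1}$$
and write $K_h(x)=h^{-d}K(x/h)$. The empirical measure and the kernel estimator of $f$ are
$$L_n=\frac1n\sum_{i=0}^{n-1}\delta_{X_i},\qquad f_n^*=K_{h_n}*L_n.\tag{1.2}$$
The usual condition on the bandwidths $h_n>0$ is
$$h_n\to0,\qquad nh_n^d\to\infty,\tag{1.3}$$
and the error is measured by $D_n^*=\|f_n^*-f\|_1$.

For independent samples, Devroye [10] showed that (1.3) makes $D_n^*$ tend to zero exponentially fast. Louani [17] found the exact rate, and Lei, Wu and Xie [16] treated $f_n^*$ itself. Beirlant, Devroye, Györfi and Vajda [2] studied the corresponding problem on partitions.

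For Markov chains the rate function is the entropy of Donsker and Varadhan [11],
$$J(\nu)=\sup\Big\{\int\log\frac u{Pu}\,d\nu:\ u\text{ bounded and measurable},\ u\ge1\Big\}.\tag{1.4}$$
Deuschel and Stroock [9] proved the large deviation principle (LDP) for $L_n$ under the following hypothesis, which is in force throughout.

**H1.** For some integers $1\le l\le N$ and some $M\ge1$,
$$P^l(x,\cdot)\le M\,\bar P(y,\cdot)\quad\text{for all }x,y\in E,\qquad\text{where }\bar P=\frac1N\sum_{j=1}^NP^j.$$

Lei and Wu [15] established the large deviations of $f_n^*$ under H1, and Lei [14] then treated reversible chains. The proof in [15] is the only one under H1 that we know. Its hardest part is the lower bound for norm balls. That part constructs eigenfunctions of Feynman–Kac operators and differentiates the leading eigenvalue by perturbation theory. It then applies an exponential consistency theorem for $\phi$-mixing sequences to the twisted chains, using a cyclic decomposition, and reaches a general density through the Bishop–Phelps theorem. The LDP of [9] and an abstract Gärtner–Ellis theorem are also used.

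We replace these ingredients by one elementary estimate, Lemma 3.3: on any partitions with $o(n)$ cells, $L_n$ is close to $\nu$ in total variation with probability at least $e^{-nJ(\nu)-o(n)}$. The proof does not look for a tilt whose mean is $\nu$. It takes the best tilt in a bounded cube. The first-order condition at that point says that the distance from the tilted mean to $\nu$ is exactly paid for by a saving in entropy. This works for every $\nu$ directly, and periodicity plays no role. A deterministic inequality, Lemma 3.4, then passes from $L_n$ to $f_n^*$.

Several of the other ideas are classical.

- Lemma 3.1 is the sub- and supermultiplicativity argument of [9, Section 4.1], and Lemma 3.2(b) is a known identity [9].
- Cutting a path into almost independent blocks is standard [3,8,9], as is the use of Laplace functionals [12]. Duality replaces the search for an exact tilt in the proof of Cramér's theorem by Cerf and Petit [5].
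- Lemma 3.4 streamlines Devroye's partition method [10]. The union bound over signs appears in [2,15,17].
- The compactness argument of Section 4 is of the kind used for Sanov's theorem in [7] and [8, Section 6.2].

For the empirical measure itself, see also Cerf's minimax inequality [4] and Daures' recent subadditive proof of a weak LDP without irreducibility [6].

Section 2 states the theorems, numbered as in [15]. Section 3 contains four lemmas, from which the large deviation statements follow in Sections 4–6. Section 7 deals with Bahadur efficiency.

## 2. Main results

We write $b\mathscr B$ for the space of bounded Borel functions on $\mathbb R^d$, with the supremum norm $\|\cdot\|$. Functions on $E$ are extended by zero. We put $\nu(V)=\int V\,d\nu$ and $\langle g,V\rangle=\int gV\,dx$. The chain started from a point $x$ or a law $\lambda$ has law $\mathbb P_x$ or $\mathbb P_\lambda$, with expectation $\mathbb E^x$ or $\mathbb E^\lambda$, and $\theta$ is the shift. Infima and suprema in $x$ are taken over $E$.

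Let $\mathscr P(E)$ be the set of probability densities that vanish a.e. outside $E$. Define $J(g)=J(g\,dx)$ for $g\in\mathscr P(E)$, and $J(g)=+\infty$ for all other $g\in L^1=L^1(\mathbb R^d)$.

**Theorem 2.1.** *Assume H1 and $h_n\to0$. The level sets of $J$ are compact for $\sigma(L^1,L^\infty)$. For every set $U$ open and every set $F$ closed in that topology,*
$$\liminf_{n\to\infty}\frac1n\log\inf_x\mathbb P_x(f_n^*\in U)\ge-\inf_UJ,\qquad 
\limsup_{n\to\infty}\frac1n\log\sup_x\mathbb P_x(f_n^*\in F)\le-\inf_FJ.$$

The central result is the weak\* LDP in the norm topology.

**Theorem 2.2.** *Assume H1 and (1.3). For every $g\in L^1$,*
$$\lim_{\delta\to0}\liminf_{n\to\infty}\frac1n\log\inf_x\mathbb P_x(\|f_n^*-g\|_1<\delta)
=\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\log\sup_x\mathbb P_x(\|f_n^*-g\|_1<\delta)=-J(g).$$

For the error $D_n^*$, put
$$I(\delta)=\inf\{J(g):g\in\mathscr P(E),\ \|g-f\|_1>\delta\}.$$
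Let $I^{iid}(\delta)$ be the same infimum with $J(g)$ replaced by the relative entropy $\int g\log(g/f)\,dx$. This is the rate for independent samples.

**Theorem 2.3.** *Assume H1 and (1.3), and let $\delta>0$.*

(a) *We have*
$$-I(\delta)\le\liminf_{n\to\infty}\frac1n\log\inf_x\mathbb P_x(D_n^*>\delta)\le\limsup_{n\to\infty}\frac1n\log\sup_x\mathbb P_x(D_n^*>\delta)\le-I(\delta-).$$

(b) $I(\delta)\ge\big(I^{iid}(\delta)-\log M\big)/l$.

(c) *If $P$ is aperiodic, then $S=\sum_{k\ge1}\sup_{x,y}\|P^k(x,\cdot)-P^k(y,\cdot)\|_{\rm TV}$ is finite, and*
$$I(\delta)\ge\frac{2\delta^2}{(2+S)^2}\ge\frac{\delta^2}{8(1+S)^2}.$$

Here $\|\rho\|_{\rm TV}=\sup_{\|V\|\le1}\rho(V)$. The weaker of the two bounds in (c) is the one in [15].

Let $\Theta$ be the set of pairs $(P,\mu)$ as above, with arbitrary constants in H1. Let $\mathscr D$ be a subset of the unit ball of $b\mathscr B$. An $L^1$-valued estimator $T_n=T_n(X_0,\dots,X_{n-1})$ is *$\mathscr D$-consistent* if $\langle T_n,W\rangle\to\mu(W)$ in $\mathbb P_\mu$-probability for all $W\in\mathscr D$ and all $(P,\mu)\in\Theta$. Put
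$$\sigma^2(V)=\lim_{n\to\infty}n\operatorname{Var}_{\mathbb P_\mu}L_n(V),\qquad \bar\sigma^2=\sup_{\|V\|\le1}\sigma^2(V),$$
and use the convention $1/0=\infty$.

**Theorem 2.4.** *Let $(P,\mu)\in\Theta$. Then $\bar\sigma^2=4\sup_A\sigma^2(1_A)$, the supremum being over Borel sets, and the following hold.*

(a) *If $\mathscr D$ is $\sigma(L^\infty,L^1)$-dense in the unit ball of $L^\infty$ and $T_n$ is $\mathscr D$-consistent, then*
$$\liminf_{r\to0+}\frac1{r^2}\liminf_{n\to\infty}\frac1n\log\mathbb P_\mu(\|T_n-f\|_1>r)\ge-\frac1{2\bar\sigma^2}.$$
*If also $\|T_n-T_n\circ\theta^N\|_1\le\delta_n$ for some constants $\delta_n\to0$, then $\mathbb P_\mu$ may be replaced by $\inf_x\mathbb P_x$.*

(b) *Under (1.3),*
$$\lim_{r\to0+}\frac1{r^2}\liminf_{n\to\infty}\frac1n\log\inf_x\mathbb P_x(D_n^*>r)=\lim_{r\to0+}\frac1{r^2}\limsup_{n\to\infty}\frac1n\log\sup_x\mathbb P_x(D_n^*>r)=-\frac1{2\bar\sigma^2}.$$

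**Remark 2.1.** In [15], $\sigma^2(V)$ is written as a series of covariances. Our limit is the Cesàro sum of that series, which also makes sense for periodic chains. The limits in $n$ in [15, (2.11)] are read here as lower and upper limits, which is what the proof there gives. By Theorem 2.3(a), they are true limits for all but countably many $r$.

## 3. Several lemmas

Integrating H1 against $\mu$, in $y$ or in $x$, gives
$$P^l(x,\cdot)\le M\mu,\qquad \bar P(x,\cdot)\ge\mu/M\qquad(x\in E).\tag{3.1}$$

**Lemma 3.1.** *For each $V\in b\mathscr B$ there is a number $\Lambda(V)$ such that*
$$\big|\log\mathbb E^xe^{nL_n(V)}-n\Lambda(V)\big|\le\log M+4N\|V\|\qquad(x\in E,\ n\ge1).\tag{3.2}$$
*The function $\Lambda$ is convex, and $\mu(V)\le\Lambda(V)\le\sup_EV$. If $V_n\to V$ in $\mu$-measure and $\sup_n\|V_n\|<\infty$, then $\Lambda(V_n)\to\Lambda(V)$.*

*Proof.* Let $u_n(x)=\mathbb E^xe^{nL_n(V)}$. Shifting the path by at most $N$ steps changes $nL_n(V)$ by at most $2N\|V\|$. Hence H1 gives
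$$u_n(x)\le e^{2N\|V\|}P^lu_n(x)\le Me^{2N\|V\|}\bar Pu_n(y)\le Me^{4N\|V\|}u_n(y).$$
By the Markov property, $\sup u_n$ is submultiplicative and $\inf u_n$ is supermultiplicative. By Fekete's lemma they have a common exponential rate $\Lambda(V)$, and $\inf u_n\le e^{n\Lambda(V)}\le\sup u_n$. This proves (3.2).

Put $\Lambda_m(V)=\frac1m\log\mathbb E^\mu e^{mL_m(V)}$. Then (3.2) gives
$$|\Lambda_m(V)-\Lambda(V)|\le(\log M+4N\|V\|)/m.\tag{3.3}$$
Each $\Lambda_m$ has the remaining properties, by Hölder's inequality, Jensen's inequality and dominated convergence. They pass to $\Lambda$ by (3.3). $\square$

Markov's inequality and (3.2) give
$$\sup_x\mathbb P_x(L_n(V)\ge s)\le M\exp\big(4N\|V\|-n[s-\Lambda(V)]\big).\tag{3.4}$$

For a linear form $\xi$ on $b\mathscr B$, let $\Lambda^*(\xi)=\sup_V[\xi(V)-\Lambda(V)]$. We identify $g\in L^1$ with the form $\langle g,\cdot\rangle$.

**Lemma 3.2.** (a) *If $\Lambda^*(\xi)<\infty$, then $\xi\in\mathscr P(E)$.*

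(b) *$\Lambda^*(g)=J(g)$ for every $g\in L^1$.*

*Proof.* (a) For $t>0$ we have $\xi(V)\le[\Lambda^*(\xi)+\Lambda(tV)]/t$. Letting $t\to\infty$ gives $\xi(V)\le\sup_EV$ for every $V$. Thus $\xi$ is integration against a finitely additive probability carried by $E$.

If $\mu(A_j)\to0$, then $\Lambda(t1_{A_j})\to0$, so $\limsup_j\xi(1_{A_j})\le\Lambda^*(\xi)/t$ for every $t>0$. Therefore $\xi$ is countably additive and absolutely continuous with respect to $\mu$.

(b) By (a) we may assume $g\in\mathscr P(E)$. Let $\nu=g\,dx$.

Given a bounded $u\ge1$, put $V=\log(u/Pu)$. Then $\mathbb E^x[e^{nL_n(V)}u(X_n)]=u(x)$, so $\Lambda(V)\le0$ and $\nu(V)\le\Lambda^*(g)$. Hence $J(g)\le\Lambda^*(g)$.

Conversely, given $V$ and $a>\Lambda(V)$, put $u=1+\sum_{n\ge1}e^{-na}u_n$, with $u_n$ as in the previous proof. This function is bounded by (3.2), and $e^{V-a}Pu=u-1\le u$. Hence $J(g)\ge\nu(V)-a$, which gives $J(g)\ge\Lambda^*(g)$. $\square$

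For a finite Borel partition $\Pi$ of $\mathbb R^d$ with $|\Pi|$ cells, and a signed measure $\rho$, write
$$\|\rho\|_\Pi=\sum_{B\in\Pi}|\rho(B)|.$$
The next lemma is the heart of the proof.

**Lemma 3.3.** *Let $g\in\mathscr P(E)$, $\nu=g\,dx$ and $|\Pi_n|=o(n)$. For every $\delta>0$,*
$$\liminf_{n\to\infty}\frac1n\log\inf_x\mathbb P_x\big(\|L_n-\nu\|_{\Pi_n}<\delta\big)\ge-J(g).$$

*Proof.* We may assume $J(g)<\infty$. Fix $t>J(g)/\delta$ and $m\ge1$. For $n\ge m+N$, put $k=\lfloor n/(m+N)\rfloor$ and $\Pi=\Pi_n$. Let $R$ be the law of the block $(X_0,\dots,X_{m-1})$ under $\mathbb P_\mu$. Given $k$ blocks, let $\bar L$ denote the empirical measure of their $km$ entries.

*Step 1 (The best tilt in a cube).* The functions $W$ that are constant on the cells of $\Pi$ and satisfy $\|W\|\le t$ form a compact finite-dimensional cube. Let $V$ maximize the smooth function $\nu(W)-\Lambda_m(W)$ on this cube, and define
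$$dQ=e^{m[L_m(V)-\Lambda_m(V)]}\,dR,\qquad q=\mathbb E^QL_m.$$
The derivative of $\Lambda_m$ at $V$ is $q$. Thus $(\nu-q)(W-V)\le0$ for every $W$ in the cube, and taking the supremum over $W$ gives
$$q(V)+t\|q-\nu\|_\Pi\le\nu(V).\tag{3.5}$$

Under $Q^{\otimes k}$, $\bar L(B)$ is an average of $k$ independent $[0,1]$-valued variables with mean $q(B)$. By Cauchy–Schwarz,
$$\mathbb E^{Q^{\otimes k}}\|\bar L-q\|_\Pi\le\sum_{B\in\Pi}\sqrt{q(B)/k}\le\sqrt{|\Pi|/k}.$$
Change the measure to $Q^{\otimes k}$ and apply Jensen's inequality. Then use (3.5), (3.3) and Lemma 3.2(b):
$$\begin{aligned}
\frac1{km}\log\mathbb E^{R^{\otimes k}}e^{-kmt\|\bar L-\nu\|_\Pi}
&\ge\mathbb E^{Q^{\otimes k}}\big[\Lambda_m(V)-\bar L(V)-t\|\bar L-\nu\|_\Pi\big]\\
&\ge\Lambda_m(V)-\nu(V)-t\sqrt{|\Pi|/k}\\
&\ge-J(g)-\frac{\log M+4Nt}m-t\sqrt{|\Pi|/k}.
\end{aligned}\tag{3.6}$$

*Step 2 (Return to the chain).* Let $\tau_1,\dots,\tau_k$ be independent, uniform on $\{1,\dots,N\}$, and independent of the chain. Put $e_0=0$, $e_j=e_{j-1}+\tau_j+m-1$, and
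$$Y_j=(X_{e_{j-1}+\tau_j},\dots,X_{e_j}).$$
These $k$ blocks of length $m$ occupy disjoint sets of times in $\{1,\dots,n-1\}$.

Given $\tau_1,\dots,\tau_{j-1}$ and the path up to time $e_{j-1}$, the first entry of $Y_j$ has law $\bar P(X_{e_{j-1}},\cdot)\ge\mu/M$. So the conditional law of $Y_j$ is at least $R/M$. Consequently, for every starting point, the law of $(Y_1,\dots,Y_k)$ is at least $M^{-k}R^{\otimes k}$.

Only $n-km$ observations lie outside the blocks. Hence, with $\bar L$ computed from $Y_1,\dots,Y_k$,
$$n\|L_n-\nu\|_\Pi\le km\|\bar L-\nu\|_\Pi+2(n-km).$$
Combining these two facts with (3.6) and $km\le n$, we get, for all $x\in E$,
$$\frac1n\log\mathbb E^xe^{-nt\|L_n-\nu\|_\Pi}\ge-J(g)-\frac{2\log M+4Nt}m-2t\Big(1-\frac{km}n\Big)-t\sqrt{\frac{|\Pi|}k}.$$
As $n\to\infty$ and then $m\to\infty$, the right side tends to $-J(g)$. Finally,
$$\mathbb P_x(\|L_n-\nu\|_\Pi<\delta)\ge\mathbb E^xe^{-nt\|L_n-\nu\|_\Pi}-e^{-nt\delta},$$
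and the last term is negligible because $t\delta>J(g)$. $\square$

**Lemma 3.4.** *Assume (1.3). Let $g\in\mathscr P(E)$, $\nu=g\,dx$ and $\varepsilon>0$. There are partitions $\Pi_n$ with $|\Pi_n|=o(n)$ such that, for all large $n$ and every sample path,*
$$\|f_n^*-g\|_1\le\|L_n-\nu\|_{\Pi_n}+\varepsilon.$$

*Proof.* Put $\gamma=\varepsilon/5$. Choose a cube $\Delta$ with $\nu(\Delta^c)\le\gamma$, and $\eta>0$ such that $\|K(\cdot-z)-K\|_1\le\gamma$ for $|z|\le\eta$. Cut $\Delta$ into $O(h_n^{-d})=o(n)$ cubes of diameter at most $\eta h_n$. Let $\Pi_n$ consist of these cubes and $\Delta^c$.

Write $\rho=L_n-\nu$. On a small cube $B$, all the functions $K_{h_n}(\cdot-y)$ with $y\in B$ lie within $\gamma$ of any one of them in $L^1$. Therefore
$$\|K_{h_n}*(1_B\rho)\|_1\le|\rho(B)|+\gamma(L_n+\nu)(B).$$
On the remaining cell,
$$\|K_{h_n}*(1_{\Delta^c}\rho)\|_1\le(L_n+\nu)(\Delta^c)\le|\rho(\Delta^c)|+2\gamma.$$
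Summing gives $\|f_n^*-K_{h_n}*g\|_1\le\|\rho\|_{\Pi_n}+4\gamma$. Since $h_n\to0$, we also have $\|K_{h_n}*g-g\|_1\le\gamma$ for large $n$. $\square$

## 4. Proof of Theorem 2.1

For $V\in b\mathscr B$, put $V^{(n)}(y)=\int K(z)V(y+h_nz)\,dz$. Then $\langle f_n^*,V\rangle=L_n(V^{(n)})$ and $\|V^{(n)}\|\le\|V\|$. Moreover $V^{(n)}\to V$ locally in $L^1$, and hence in measure for every absolutely continuous probability. By (3.4) and Lemma 3.1,
$$\limsup_{n\to\infty}\frac1n\log\sup_x\mathbb P_x(\langle f_n^*,V\rangle\ge s)\le\Lambda(V)-s.\tag{4.1}$$

**Part 1** (*Compactness and upper bound*). Let $\mathscr X$ be the unit ball of the dual of $b\mathscr B$. It is weak\* compact by the Banach–Alaoglu theorem, and it induces the topology $\sigma(L^1,L^\infty)$ on $\mathscr X\cap L^1$. By Lemma 3.2, $\{J\le a\}$ is the closed subset $\{\Lambda^*\le a\}$ of $\mathscr X$, so it is compact.

Let $F$ be weakly closed, let $a<\inf_FJ$, and let $\bar F$ be the closure of $F\cap\mathscr X$ in $\mathscr X$. A point of $\bar F$ at which $\Lambda^*$ is finite lies in $L^1$, and hence in $F$. Thus $\Lambda^*>a$ on $\bar F$. By compactness, finitely many open half-spaces $\{\xi:\xi(V)>\Lambda(V)+a\}$ cover $\bar F$. Apply (4.1) to each of them and let $a\uparrow\inf_FJ$.

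**Part 2** (*Lower bound*). Let $g\in U\cap\mathscr P(E)$ and $\nu=g\,dx$. There are $\varepsilon>0$ and $V_1,\dots,V_p$ of norm at most $1$ such that $U$ contains every $\tilde g$ with $\max_i|\langle\tilde g-g,V_i\rangle|<4\varepsilon$.

Let $\Pi_n$ be generated by the functions $\lfloor V_i^{(n)}/\varepsilon\rfloor$, $i\le p$. Then $|\Pi_n|$ is bounded, and each $V_i^{(n)}$ oscillates by at most $\varepsilon$ on each cell. Hence
$$|\langle f_n^*-g,V_i\rangle|\le\|L_n-\nu\|_{\Pi_n}+2\varepsilon+|\nu(V_i^{(n)}-V_i)|.$$
The last term tends to zero. So for large $n$, $\|L_n-\nu\|_{\Pi_n}<\varepsilon$ implies $f_n^*\in U$, and Lemma 3.3 applies. $\square$

## 5. Proof of Theorem 2.2

**Part 1** (*Upper bound*). If $\|f_n^*-g\|_1<\delta$, then $\langle f_n^*,V\rangle\ge\langle g,V\rangle-\delta\|V\|$. Apply (4.1), let $\delta\to0$, and optimize over $V$. The resulting bound is $-\Lambda^*(g)=-J(g)$.

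**Part 2** (*Lower bound*). We may assume $g\in\mathscr P(E)$. Take the partitions of Lemma 3.4 with $\varepsilon=\delta/2$. For large $n$, $\|L_n-\nu\|_{\Pi_n}<\delta/2$ implies $\|f_n^*-g\|_1<\delta$. Lemma 3.3 now gives the lower bound $-J(g)$ for every $\delta>0$. $\square$

## 6. Proof of Theorem 2.3

### 6.1. Proof of part (a)

The set $\{g:\|g-f\|_1>\delta\}$ contains a norm ball around each of its points, so the lower bound follows from Theorem 2.2.

For the upper bound, fix $0<r<\delta$ and put $\varepsilon=(\delta-r)/3$. Take the partitions of Lemma 3.4 for $g=f$. For large $n$, $D_n^*>\delta$ implies
$$L_n(V)\ge\mu(V)+r+2\varepsilon\tag{6.1}$$
for one of the $2^{|\Pi_n|}=e^{o(n)}$ functions $V$ that are constant on cells and take the values $\pm1$.

Fix such a $V$, and put $s=\mu(V)+r+\varepsilon$. Apply (3.4) to $tV$ for each $t\ge0$. For $n\ge4N/\varepsilon$, the event (6.1) has probability at most $Me^{-nb}$ from every starting point, where
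$$b=\sup_{t\ge0}\,[ts-\Lambda(tV)]\ge0.$$

We claim that $b\ge I(r)$, and may assume $b<\infty$. For $t<0$ we have $ts-\Lambda(tV)\le t(r+\varepsilon)\le0$. So the linear form $tV\mapsto ts$ on $\mathbb RV$ is dominated by the convex function $\Lambda+b$.

The Hahn–Banach theorem says that a linear form dominated on a subspace by a finite convex function has a linear extension dominated by the same function [19, Theorem III.5]. We obtain $\xi$ with $\xi(V)=s$ and $\Lambda^*(\xi)\le b$. By Lemma 3.2, $\xi$ is a density $g\in\mathscr P(E)$ with $J(g)\le b$. Since $\|g-f\|_1\ge\langle g-f,V\rangle>r$, the claim follows.

Thus $\sup_x\mathbb P_x(D_n^*>\delta)\le2^{|\Pi_n|}Me^{-nI(r)}$ for large $n$. Let $n\to\infty$ and then $r\uparrow\delta$. $\square$

### 6.2. Proof of part (b)

Here we keep the short argument of [15]. For $\nu=g\,dx$ and bounded $u\ge1$, telescoping and (3.1) give
$$lJ(g)\ge\sum_{j=0}^{l-1}\int\log\frac{P^ju}{P^{j+1}u}\,d\nu\ge\nu(\log u)-\log\mu(u)-\log M.$$
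The supremum over $u$ of $\nu(\log u)-\log\mu(u)$ is the relative entropy of $\nu$ with respect to $\mu$. $\square$

### 6.3. Proof of part (c)

By (3.1), the chain is $\mu$-irreducible and satisfies Doeblin's condition. For an aperiodic chain with these properties, $\sup_x\|P^k(x,\cdot)-\mu\|_{\rm TV}$ decays geometrically [18, Theorem 16.0.2]. So $S<\infty$.

We use the Poisson equation, as in [13]. Given $g\in\mathscr P(E)$, put $V=\operatorname{sign}(g-f)$ and $G=\sum_{k\ge0}(P^kV-\mu(V))$. Then $G-PG=V-\mu(V)$, and the oscillation of $G$ on $E$ is at most $2+S$.

Hoeffding's lemma states that $\log\mathbb Ee^{tZ}\le t\,\mathbb EZ+t^2w^2/8$ when $Z$ takes values in an interval of length $w$. Taking for $u$ in (1.4) a multiple of $e^{tG}$, we obtain
$$J(g)\ge\langle g,\,tG-\log Pe^{tG}\rangle\ge t\|g-f\|_1-\frac{t^2(2+S)^2}8.$$
Optimizing over $t$ gives $J(g)\ge2\|g-f\|_1^2/(2+S)^2$. $\square$

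## 7. Proof of Theorem 2.4

In this section, functions are considered on $E$, and $C$ denotes constants that depend only on $M$ and $N$.

**Lemma 7.1.** *For each bounded measurable $V$ there is $G_V$ with $G_V-PG_V=V-\mu(V)$ and $\|G_V\|\le C\|V\|$. Moreover,*
$$\sigma^2(V)=\mu(\Gamma_V),\qquad\text{where }\Gamma_V=P(G_V^2)-(PG_V)^2.$$

*Proof.* By (3.1), $\|\bar PW\|\le(1-1/M)\|W\|$ whenever $\mu(W)=0$. So $H=\sum_{i\ge0}\bar P^i(V-\mu(V))$ converges and solves $H-\bar PH=V-\mu(V)$. Take
$$G_V=\frac1N\sum_{k=1}^N\sum_{j=0}^{k-1}P^jH.$$
Up to a bounded term, $n(L_n-\mu)(V)$ is the martingale $\sum_{i=1}^n[G_V(X_i)-PG_V(X_{i-1})]$. Its variance under $\mathbb P_\mu$ is $n\mu(\Gamma_V)$. $\square$

Thus $\sigma$ is a continuous seminorm that vanishes on constants. The unit ball is the closed convex hull of the functions $2\cdot1_A-1$. Hence $\bar\sigma^2=4\sup_A\sigma^2(1_A)<\infty$.

**Lemma 7.2.** *$\liminf_{r\to0+}I(r)/r^2\ge1/(2\bar\sigma^2)$. In particular, $I(r)>0$ for all $r>0$.*

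*Proof.* Let $g\in\mathscr P(E)$ with $\|g-f\|_1>r$, and put $V=\operatorname{sign}(g-f)$. For $0\le t\le1$, Taylor's formula gives
$$\log Pe^{tG_V}\le tPG_V+t^2\Gamma_V/2+Ct^3.$$
Also $\langle g,\Gamma_V\rangle\le\bar\sigma^2+C\|g-f\|_1$. Testing (1.4) with a multiple of $e^{tG_V}$ yields
$$J(g)\ge t(1-Ct)\|g-f\|_1-t^2\bar\sigma^2/2-Ct^3.$$
For $a>\bar\sigma^2$ and small $r$, the choice $t=r/a$ gives $I(r)\ge r^2/(2a)-O(r^3)$. Let $a\downarrow\bar\sigma^2$. $\square$

**Proof of Theorem 2.4.** (a) We use Bahadur's change-of-measure argument [1] with an explicit alternative. There is nothing to prove if $\bar\sigma^2=0$. Otherwise fix $V$ with $\|V\|\le1$ and $\sigma^2(V)>0$, and write $G=G_V$, $\Gamma=\Gamma_V$. For small $t>0$, define the Markov kernel
$$P_t(x,dy)=\big(1+t[G(y)-PG(x)]\big)P(x,dy).$$

Since $P/2\le P_t\le2P$, this kernel satisfies H1. With $c=2^NM$ we have $\bar P_t(x,\cdot)\ge\mu/c$, so $\bar P_t$ is a strict contraction on probability measures in total variation. Its unique fixed point $\mu_t$ is $P_t$-invariant, because $P_t$ commutes with $\bar P_t$. By (3.1),
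$$\mu/c\le\mu_t\le c\mu,\qquad P_t^N(x,\cdot)\le c\mu\le c^2\mu_t.\tag{7.1}$$
In particular $(P_t,\mu_t)\in\Theta$.

For bounded $W$, invariance gives $(\mu_t-\mu)(W)=\mu_t((P_t-P)G_W)$. Hence $\|\mu_t-\mu\|_{\rm TV}=O(t)$ and
$$(\mu_t-\mu)(V)=t\mu_t(\Gamma)=t\sigma^2(V)+O(t^2).\tag{7.2}$$
The relative entropy $\kappa_t(x)$ of $P_t(x,\cdot)$ with respect to $P(x,\cdot)$ equals $t^2\Gamma(x)/2+O(t^3)$, uniformly in $x$. Therefore
$$\mu_t(\kappa_t)=t^2\sigma^2(V)/2+O(t^3).\tag{7.3}$$

Let $\mathbb P^t_\lambda$ be the law of the $P_t$-chain with initial law $\lambda$. On $\sigma(X_0,\dots,X_{n-1})$, its relative entropy with respect to $\mathbb P_\lambda$ is $\sum_{i\le n-2}\lambda(P_t^i\kappa_t)$. By Lemma 7.1 applied to $P_t$, this equals $n\mu_t(\kappa_t)+O(1)$, uniformly in $n$ and $\lambda$. Relative entropy does not increase when restricted to a two-set partition. So for $A_n=\{\|T_n-f\|_1>r\}$,
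$$\mathbb P^t_\lambda(A_n)\log\frac1{\mathbb P_\lambda(A_n)}\le n\mu_t(\kappa_t)+O(1).\tag{7.4}$$

Take $t=ar$ with $a>1/\sigma^2(V)$ and $r$ small. By (7.2) and the density of $\mathscr D$, there are $W\in\mathscr D$ and $r'>r$ with $(\mu_t-\mu)(W)>r'$. Consistency in the model $(P_t,\mu_t)$ gives
$$p_n:=\mathbb P^t_{\mu_t}(\|T_n-f\|_1\le r')\to0.$$
By (7.1), $\mathbb P^t_\mu(A_n^c)\le cp_n$. Under the additional assumption on $T_n$, (7.1) also gives, for large $n$ and all $x$,
$$\mathbb P^t_x(A_n^c)\le\mathbb P^t_x(\|T_n\circ\theta^N-f\|_1\le r')\le c^2p_n.$$

Now (7.4) shows that $\liminf_n\frac1n\log\mathbb P_\mu(A_n)\ge-\mu_t(\kappa_t)$. Under the additional assumption, the same holds with $\inf_x\mathbb P_x$. Divide by $r^2$ and let $r\to0$. By (7.3) the bound becomes $-a^2\sigma^2(V)/2$. It remains to let $a\downarrow1/\sigma^2(V)$ and optimize over $V$.

(b) Theorem 2.3(a) and Lemma 7.2 give the upper bound. They also show that $D_n^*\to0$ in probability in every model of $\Theta$. Since $\|f_n^*-f_n^*\circ\theta^N\|_1\le2N/n$, part (a) applies to $T_n=f_n^*$ and gives the matching lower bound. $\square$
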